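# Accuracy and the Price of Fairness When Leveraging Crowdsensing in Bayesian Logistic Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data collector buys labels from workers who arrive in random order, and must classify a target set under a budget. Li, Wu and Zhu proposed collecting data in rounds, scoring it by uncertainty and weighted density, and treating early workers fairly. Their guarantee concerns the score. We determine what can be guaranteed for the classifier, and what fairness costs. We assume binary logistic labels, a known centered Gaussian prior and a bounded logit scale. Let OPT be the least excess error of any fully adaptive offline policy with the same budget. With $r$ rounds of retraining, a polynomial-time posted-price algorithm has excess error $(\mathrm{OPT}+\varepsilon)^{1-2^{-r}}$, up to a factor polylogarithmic in $1/\varepsilon$ and independent of the dimension. This exponent is optimal. We then require that no worker can raise her chance of acceptance by arriving later. If features and costs are known in advance, the exponent is unchanged. If the requirement must also hold for workers who know the true model, the best exponent is exactly $1/2$, as with a single batch. If costs are revealed only on arrival, no positive exponent is possible.**

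***Index Terms*—Crowdsensing, Active learning, Data utility, Fairness, Budget constraint, Online.**

## I. Introduction

Crowdsensing lets a data collector buy labeled data from many workers. Each worker has her own cost and is available only briefly. Li, Wu and Zhu [1] proposed a framework for this task with three ingredients. The model is retrained between rounds of collection. Instances are scored by their uncertainty and their similarity to uncertain targets. Early workers are not used merely as a sample, since that would give everyone a reason to come late. They prove a competitive ratio of 0.1218 for the total score when individual contributions are small.

For example, a health agency may hold motion traces that nobody can annotate, and buy labeled traces from phone users in order to classify them. The agency cares about its mistakes on its own traces, and a large score need not imply few mistakes. *How close can an online collector come to the best accuracy that its budget can buy, and can it do so without rewarding late arrival?*

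**Challenges.** *First*, accuracy is not submodular. Two kinds of instances can be of little use separately and decisive together. The benchmark is also a policy that reacts to every label, rather than a fixed set. *Second*, learning conflicts with fairness. The collector discovers whom it needs as it proceeds, which favors those who wait.

**Our approach.** We study binary logistic classification with a centered Gaussian prior and a bounded logit scale. Our utility has the product form of [1], with similarity measured in the geometry of the current posterior.

The main step compares this utility with an arbitrary adaptive policy. We run that policy, in thought, on a slightly perturbed model. The perturbation can move any uncertain target onto the decision boundary, where the policy must either err or buy informative labels. Its average purchases therefore give a good plan for our next round.

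Call a mechanism *delay-proof* if no worker's acceptance probability increases with her arrival time. Call it *strongly delay-proof* if this holds for each value of the true model. The table gives the best exponent $\alpha$ in a bound of the form $\mathrm{polylog}(1/\varepsilon)\,(\mathrm{OPT}+\varepsilon)^\alpha$.

| Crowd known in advance | Requirement | Rounds | Best exponent | Theorems |
|---|---|---|---|---|
| yes or no | none | $r$ | $1-2^{-r}$ | 1, 3 |
| yes | delay-proof | $r$ | $1-2^{-r}$ | 2, 3 |
| yes | strongly delay-proof | any | $1/2$ | 2, 4 |
| no | delay-proof | any | $0$ | 5 |

The upper bounds do not depend on the dimension, the number of workers, the number of targets or the spread of costs. They depend exponentially on the logit scale, and we have not optimized the power of the logarithm.

## II. System Model and Problem Formulation

### A. System Model

Worker $i\in\{1,\dots,n\}$ has a feature vector $x_i\in\mathbb R^d$, a cost $c_i\ge0$ and one label $y_i\in\{\pm1\}$. The collector has a budget $B>0$ and a finite set $Q$ of nonzero target vectors.

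The true model is $\theta\sim N(0,I)$. Given $\theta$, labels are independent and
$$\Pr(y_i=1\mid\theta)=\sigma(\langle x_i,\theta\rangle),\qquad \sigma(z)=1/(1+e^{-z}).$$
Target labels follow the same law. Any centered Gaussian prior, including a Gaussian process, takes this form after a change of features.

The collector outputs labels $\hat y_q$ for $q\in Q$. Its *error* is the accuracy it loses relative to a classifier that knows $\theta$:
$$\mathrm{err}=\mathbb E\,\frac1{|Q|}\sum_{q\in Q}\tanh\frac{|\langle q,\theta\rangle|}{2}\;\mathbf 1\{\hat y_q\langle q,\theta\rangle<0\}.$$

Let $\kappa\ge1$ bound every $\|x_i\|^2$ and $\|q\|^2$. Write $\|z\|_X=\max_i|\langle x_i,z\rangle|$, and let $M=\mathbb E\|\theta\|_X$. We call $M+\kappa$ the *logit scale*. It is bounded in any dimension if the original features have bounded norm and the prior covariance has bounded trace.

We write $a\lesssim b$ for $a\le e^{C(M+\kappa)}b$. The letters $c,C$ denote positive absolute constants. Fix $\varepsilon\in(0,1/6]$ and put $L=1+\ln(1/\varepsilon)$.

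### B. Crowdsensing Framework

Workers arrive at independent uniform times $T_i\in[0,1]$. An arriving worker shows her true features and is accepted or rejected irrevocably. If accepted, she is paid at least $c_i$ and hands over her label. Total payments never exceed $B$.

An *$r$-round* mechanism reads the purchased labels at only $r$ checkpoints, the last being the end. Our algorithms use $r$ equal time intervals. The *crowd is known* if all pairs $(x_i,c_i)$ are given in advance.

### C. Data Utility

At the start of a round, let $D$ be the set of workers whose labels have been read. The collector holds an estimate $\hat\theta$ and a set $A\subseteq Q$ of *active* targets. Define
$$h_i=\sigma'(\langle x_i,\hat\theta\rangle),\qquad \Lambda=I+\sum_{i\in D}h_ix_ix_i^\top,\qquad s_q^2=q^\top\Lambda^{-1}q.$$
For $w\in[0,1]^n$, define
$$\Lambda_w=\Lambda+\sum_iw_ih_ix_ix_i^\top,\qquad s_q(w)^2=q^\top\Lambda_w^{-1}q,\qquad R(w)=\frac1{|Q|}\sum_{q\in A}\frac{s_q(w)^2}{s_q}.$$
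We identify sets with their indicator vectors. A *design* is a vector $w\in[0,1]^n$ with $\sum_iw_ic_i\le B$.

**Definition 1 (Data utility).** *Let $S$ be the batch accepted so far in this round, and let $\Sigma=\Lambda_S^{-1}$. Put*
$$u(x_i)=\frac{h_ix_i^\top\Sigma x_i}{1+h_ix_i^\top\Sigma x_i},\qquad u(q)=\frac{q^\top\Sigma q}{s_q},\qquad \mathrm{sim}(x,q)=\frac{(x^\top\Sigma q)^2}{(x^\top\Sigma x)(q^\top\Sigma q)}.$$
*The utility of worker $i$ is*
$$V_i=u(x_i)\cdot\frac1{|Q|}\sum_{q\in A}u(q)\,\mathrm{sim}(x_i,q),$$
*with $V_i=0$ if $x_i=0$.*

The Sherman–Morrison formula gives $V_i=R(S)-R(S\cup\{i\})$. Computing $V_i$ requires no label from the current round.

### D. Problem Formulation

**Definition 2 (Benchmark).** *OPT is the least error of a policy that knows the crowd and buys labels at cost, one at a time and in any order. It may adapt to every label, and always spends at most $B$.*

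**Definition 3 (Fairness).** *A mechanism is delay-proof if, on every instance and for every worker $i$, the probability $\Pr(i\text{ accepted}\mid T_i=t)$ is non-increasing in $t$. It is strongly delay-proof if this holds conditionally on every value of $\theta$.*

The first notion concerns workers who know only the prior. The second concerns workers who understand the phenomenon being sensed. Delay-proofness implies, for every $t_0\in(0,1]$,
$$\Pr(i\text{ accepted})\le t_0^{-1}\Pr(i\text{ accepted},\ T_i\le t_0).\tag{1}$$
The strong notion gives (1) conditionally on $\theta$.

## III. Online Algorithm

### A. Overview

Algorithm 1 buys labels at posted prices, and Algorithm 2 retrains between rounds. Together they need no advance knowledge of the crowd and never ask for a cost. Algorithm 3 uses knowledge of the crowd to remove the incentive to delay.

### B. Selecting Data Instances

**Algorithm 1: Selecting Instances**

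1. Set $D=\emptyset$ and $A=Q$. Run Algorithm 2.
2. In each of the $r$ rounds, start with $S=\emptyset$ and proceed as follows.
   - When worker $i$ arrives and $R(S)>\varepsilon R(\emptyset)$, offer her the price $\dfrac{B}{rL}\cdot\dfrac{V_i}{R(S)}$.
   - She accepts if the price is at least $c_i$, and is then added to $S$. No record is kept of other workers.
   - At the end of the round, add $S$ to $D$ and run Algorithm 2.
3. Output the stored labels $\hat y_q$.

Each worker receives at most one take-it-or-leave-it offer, so she cannot gain by misrepresenting her cost. For the budget, note that $V_i/R\le\ln(R/(R-V_i))$. These terms sum to at most $\ln(1/\varepsilon)$ over all purchases of a round except the last. The last has $V_i/R\le1$. Hence each round spends at most $B/r$.

### C. Updating the Model

**Algorithm 2: Retraining**

1. Let $\nu$ be the posterior of $\theta$ given the labels of $D$. Compute $\hat\theta$ within Euclidean distance 1 of its mean.
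2. For each $q\in A$, compute $\hat p_q$ within $\varepsilon$ of $\nu(\langle q,\theta\rangle>0)$. Store as $\hat y_q$ the sign favored by $\hat p_q$.
3. Remove $q$ from $A$ permanently if $\min(\hat p_q,1-\hat p_q)\le2\varepsilon$.

The posterior is log-concave. These estimates can therefore be obtained by sampling [2], in time polynomial in $n,d,|Q|,r,\kappa$ and $1/\varepsilon$, with total failure probability at most $\varepsilon$. In the error analysis we replace failed estimates by exact values, which changes the error by at most $\varepsilon$.

### D. Removing the Incentive to Delay

**Algorithm 3: Fair Selection for a Known Crowd**

1. *Base process.* Give each worker an independent coin with success probability $1/r$. Initialize and retrain as in Algorithm 1. In round $j$:
   - Form a list $S_j$ by simulating one round of Algorithm 1 with $B/2$ in place of $B$. Use fresh virtual arrival times for all workers outside $D$.
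   - Buy the label of $i$ if $i\in S_j$, she really arrives in round $j$, and her coin succeeds.
2. *Decoys.* For each $j$, simulate an independent copy of the base process in advance, with its own model, labels and arrival times. Let $F_j$ contain the members of its $j$-th list whose simulated arrival time lies in round $j$.
3. Accept a worker arriving in round $j$ if the base process buys her label, or if she belongs to $F_{j'}$ for some $j'\ne j$. Pay her cost. Only the purchases of the base process enter $D$.

Every list costs at most $B/(2r)$. The real lists and the decoys thus cost at most $B$ together.

## IV. Theoretical Analysis

**Theorem 1.** *In the model of Section II, for every $r\ge1$, Algorithm 1 has*
$$\mathrm{err}\lesssim r^2L^{23/2}(\mathrm{OPT}+\varepsilon)^{1-2^{-r}}.$$
*In particular, $r=\lceil\log_2L\rceil$ rounds give $\mathrm{err}\lesssim L^{12}(\mathrm{OPT}+\varepsilon)$.*

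**Theorem 2.** *Suppose in addition that the crowd is known.*

*(a) Algorithm 3 accepts each worker with a probability independent of her arrival time, and has*
$$\mathrm{err}\lesssim r^6L^{23/2}(\mathrm{OPT}+\varepsilon)^{1-2^{-r}}.$$

*(b) A polynomial-time strongly delay-proof mechanism has $\mathrm{err}\lesssim L^{23/2}(\mathrm{OPT}+\varepsilon)^{1/2}$.*

### A. Preliminaries

Let $g\sim N(0,I)$. We use five standard facts.

- **(F1)** If $\nu$ has a log-concave density with respect to $N(0,I)$ and has mean $\bar\theta$, then $\mathbb E_\nu\phi(\theta-\bar\theta)\le\mathbb E\phi(g)$ for every convex $\phi$ [3].
- **(F2)** If $H=-\nabla^2\ln\nu\succ0$, then $\mathrm{Var}_\nu\langle q,\theta\rangle\le\mathbb E_\nu\,q^\top H^{-1}q$ [4].
- **(F3)** A real log-concave variable deviates from its mean by more than $z\ge1$ standard deviations with probability at most $e^{1-z}$ [2].
- **(F4)** Gaussian concentration gives $\mathbb Ee^{p\|g\|_X}\le e^{pM+p^2\kappa/2}$.
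- **(F5)** Run a policy under two models. The probability of output $+1$ under the first, plus that of output $-1$ under the second, is at least $1-\sqrt{\mathrm{KL}/2}\ge1/2-\mathrm{KL}/4$. Here $\mathrm{KL}=\sum_i\Pr_1(i\text{ bought})\,\mathrm{KL}_i$. If the two logits of worker $i$ differ by $z$, then $\mathrm{KL}_i$ is at most $z^2/2$ times the maximum of $\sigma'$ between them. This follows from Pinsker's inequality and the chain rule.

The *state* is everything recorded by Algorithm 1, or by the base process. Selection depends on $\theta$ only through labels already read. Hence, given the state, $\theta$ has law $\nu$.

**Lemma 1.** *Fix a state and let $Z=\|\theta-\hat\theta\|_X$. Under $\nu$:*

*(a) $\mathbb Ee^{4Z}\lesssim1$.*

*(b) $\mathrm{Var}\langle q,\theta\rangle\lesssim s_q^2$. If $q$ is active, then $\mathbb E\langle q,\theta\rangle^2\lesssim L^2s_q^2$.*

*(c) $\mathbb E(\partial_v\ln\nu)^2\lesssim v^\top\Lambda v$ for every vector $v$.*

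*(d) $\mathbb E[e^{2Z}\mathbf 1\{\langle q,\theta\rangle\in J\}]\lesssim|J|/s_q$ for every interval $J$.*

*Proof.* Part (a) follows from (F1), (F4) and $\|\hat\theta-\bar\theta\|_X\le\sqrt\kappa$.

Since $|(\ln\sigma')'|\le1$, the Hessian $H(\theta)=I+\sum_{i\in D}\sigma'(\langle x_i,\theta\rangle)x_ix_i^\top$ satisfies
$$e^{-Z}\Lambda\preceq H(\theta)\preceq e^Z\Lambda.\tag{2}$$
With (F2), this gives the variance bound. For an active target, both signs have probability at least $\varepsilon$. By (F3), its mean is at most $L$ standard deviations from zero. This proves (b).

Integration by parts gives $\mathbb E(\partial_v\ln\nu)^2=\mathbb E\,v^\top Hv$, which proves (c).

For (d), take $v=\Lambda^{-1}q/s_q^2$. Then $\langle q,v\rangle=1$ and $\|v\|^2\le v^\top\Lambda v=s_q^{-2}$. On each line parallel to $v$, the function $F=e^{2Z}\nu$ is bounded by the integral of $|\partial_vF|$ along that line. The left side of (d) is therefore at most
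$$|J|\int|\partial_vF|\le|J|\,\mathbb E\big[e^{2Z}(2\sqrt\kappa\|v\|+|\partial_v\ln\nu|)\big].$$
Apply Cauchy–Schwarz, (a) and (c). □

### B. From Utility to Error

Let $a_j$ be the expectation of $|Q|^{-1}\sum_{q\in A}s_q$ after the retraining that ends round $j$. Initially $a_0\le\sqrt\kappa$.

**Lemma 2.** *Suppose that the batch $S$ of round $j$ is independent of $\theta$ given the state at the start of that round. Then $a_j\lesssim L\,\mathbb ER(S)$. Moreover, $\mathrm{err}\lesssim\varepsilon+a_r$.*

*Proof.* Fix the old state, the batch $S$ and an active target $q$. Put $f=\langle q,\theta\rangle$. Use primes for quantities after retraining, and let $Z'=\|\theta-\hat\theta'\|_X$. As in (2), for every $\theta$,
$$s_q'\le e^{(Z+Z')/2}s_q(S).$$

Suppose that $q$ remains active. By Lemma 1 and Markov's inequality, the new posterior gives probability at least $1/2$ to the event that $e^{Z'}\lesssim1$ and $|f|\lesssim Ls_q'$. Averaging over the new labels gives, for some $K\lesssim1$,
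$$\mathbb E[s_q'\mathbf 1\{q\in A'\}]\lesssim s_q(S)\,\mathbb E_\nu\big[e^{Z/2}\mathbf 1\{|f|\le KLe^{Z/2}s_q(S)\}\big].$$
On the event $k\le Z<k+1$, use $1\le e^{2Z-2k}$ and Lemma 1(d). This event contributes $\lesssim e^{-k}Ls_q(S)/s_q$ to the last expectation. Summing over $k\ge0$ and over $q$ proves the first claim.

When a target is removed from $A$, its label is wrong with posterior probability at most $3\varepsilon$. For a target still active at the end, the label is right with probability at least $1/3$. Let $\tilde f$ be an independent posterior copy of $f$. If the label is wrong for $f$ and right for $\tilde f$, then $|f|\le|f-\tilde f|$. The conditional loss is therefore at most $\frac32\mathbb E|f-\tilde f|\lesssim s_q$. □

### C. From the Optimal Policy to a Design

**Lemma 3.** *There is a design $w$, depending only on the instance and the state at the start of round $j$, such that*
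$$\mathbb ER(w)\lesssim\varepsilon+L^{15/4}\sqrt{a_{j-1}(\mathrm{OPT}+\varepsilon)}.$$

*Proof.* Let $\pi$ be an optimal policy. Let $\mathcal E$ consist of 1 and the powers of two in $[\varepsilon/\sqrt\kappa,L^{-1/2}]$. Then $|\mathcal E|\lesssim L$.

For $\eta\in\mathcal E$, put $\rho=\sqrt{1-\eta^2}$. Given the state, draw $\theta\sim\nu$ and an independent $g$, and set
$$\theta^\eta=\rho\theta+\eta g.$$
Run $\pi$ from the beginning on fresh labels generated by $\theta^\eta$. Given the state, let $w^\eta_i$ be the probability that it buys label $i$. Let $\ell_q^\eta$ be its expected loss on $q$, and let $\ell^\eta$ be the average of these losses over $Q$.

Each $w^\eta$ is a design. Unconditionally $\theta^\eta\sim N(0,I)$, so $\mathbb E\ell^\eta=\mathrm{OPT}$. We take $w$ to be the average of the $w^\eta$.

*Step 1: choosing a scale.* Targets with $s_q<\varepsilon$ contribute at most $\varepsilon$ to $R(w)$. Fix a state and an active target with $s=s_q\ge\varepsilon$. Put $f=\langle q,\theta\rangle$ and $m=\max\{s,(\mathbb Ef^2)^{1/2}\}$. Then $m\lesssim Ls$.

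Take the power of two $\eta$ with $\eta\|q\|\in[m,2m)$. If it exceeds $L^{-1/2}$, take $\eta=1$ instead. In both cases $\eta\in\mathcal E$, and $\tau=\eta\|q\|$ satisfies
$$s\le\tau\lesssim L^{3/2}s,\qquad \mathbb E(\rho f)^2\le\tau^2.\tag{3}$$
Let $b=s_q(w^\eta)\le s$ and $v=\Lambda_{w^\eta}^{-1}q/b^2$. Then
$$\langle q,v\rangle=1,\qquad \|v\|^2\le v^\top\Lambda_{w^\eta}v=b^{-2}.$$
Also put $Y_\eta=(1-\rho)\|\hat\theta\|_X$.

*Step 2: reaching the boundary.* Write $g=g_\perp+\zeta q/\|q\|$ with $g_\perp\perp q$. Jensen's inequality gives $\mathbb Ee^{\|g_\perp\|_X}\le\mathbb Ee^{\|g\|_X}$. By (3), Lemma 1 and Markov's inequality, there is $K\lesssim1$ such that the following hold together with probability at least $1/2$:
$$|\rho f|\le4\tau,\quad |\langle v,g_\perp\rangle|\le4\|v\|,\quad e^Z\le K,\quad e^{\|g_\perp\|_X}\le K,\quad |\partial_v\ln\nu(\theta)|\le K/b.$$

Let $0<\delta\le\min(1,b/K_1)$, where $K_1\lesssim1$ is sufficiently large. Let $E$ be the event that these five conditions hold and $\langle q,\theta^\eta\rangle\in[-2\delta,-\delta]$.

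We have $\langle q,\theta^\eta\rangle=\rho f+\tau\zeta$, and $\zeta$ is independent of $(\theta,g_\perp)$. The last condition places $\zeta$ in a subinterval of $[-6,6]$ of length $\delta/\tau$. Thus
$$\Pr(E)\ge c\,\delta/\tau.\tag{4}$$
On $E$ we also have $e^{\|g\|_X}\lesssim1$ and $|\langle v,g\rangle|\le10/b$.

*Step 3: crossing the boundary.* Translate $(\theta,g)\in E$ to $(\theta+3\delta\rho v,\ g+3\delta\eta v)$. This adds $3\delta v$ to $\theta^\eta$ and moves the target logit into $[\delta,2\delta]$. In particular, the image of $E$ is disjoint from $E$.

For large $K_1$ we have $3\delta\|v\|_X\le1$. By Taylor's theorem and (2), the translation lowers the logarithm of the joint density by at most
$$\frac{3K\delta}{b}+\frac{9eK\delta^2}{2b^2}+\frac{30\delta}{b}+\frac{9\delta^2}{2b^2}\le1.$$

Along the translation, every worker's logit stays within $Z+Y_\eta+\|g\|_X+1$ of $\langle x_i,\hat\theta\rangle$. Hence $\mathrm{KL}_i\lesssim e^{Y_\eta}\delta^2h_i\langle x_i,v\rangle^2$ on $E$, and
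$$\mathbb E[\mathbf 1_E\,\mathrm{KL}]\lesssim e^{Y_\eta}\delta^2\sum_iw_i^\eta h_i\langle x_i,v\rangle^2\le e^{Y_\eta}\delta^2/b^2.\tag{5}$$

A mistake at either endpoint costs at least $\tanh(\delta/2)\ge\delta/4$. Combining (F5), (4) and (5) gives, for some $K_2\lesssim1$,
$$\ell_q^\eta\ge\frac{\delta}{4e}\Big(\frac{c\,\delta}{2\tau}-\frac{K_2e^{Y_\eta}\delta^2}{b^2}\Big).$$
Choose $\delta=b^2/(K_3e^{Y_\eta}\tau)$ with $K_3\lesssim1$ sufficiently large. This is admissible because $b\le\tau$ and $b\le\sqrt\kappa$. It gives $b^4\lesssim e^{2Y_\eta}\tau^3\ell_q^\eta$. By (3),
$$b^2/s\lesssim L^{9/4}\sqrt{s\,e^{2Y_\eta}\ell_q^\eta}.\tag{6}$$

*Step 4: averaging.* Since $\Lambda_w\succeq\Lambda_{w^\eta}/|\mathcal E|$, we have $s_q(w)^2\lesssim Lb^2$. Sum (6) over the targets and apply Cauchy–Schwarz:
$$\mathbb ER(w)\lesssim\varepsilon+L^{13/4}\Big(a_{j-1}\sum_{\eta\in\mathcal E}\mathbb E[e^{2Y_\eta}\ell^\eta]\Big)^{1/2}.$$

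It remains to show that each summand is $\lesssim\mathrm{OPT}+\varepsilon$. Jensen's inequality and (F4) give $\mathbb Ee^{3\|\hat\theta\|_X}\lesssim1$. For $\eta=1$, we have $\ell^\eta=\mathrm{OPT}$ in every state, which suffices.

For the other scales, $Y_\eta\le\|\hat\theta\|_X/L$. Separating the cases $\|\hat\theta\|_X\le L$ and $\|\hat\theta\|_X>L$ gives
$$e^{2Y_\eta}\ell^\eta\le e^2\ell^\eta+e^{3\|\hat\theta\|_X-L}.$$
Take expectations and use $e^{-L}\le\varepsilon$. □

### D. From a Design to Online Purchases

**Lemma 4.** *Let $w$ be a design determined by the state at the start of a round of Algorithm 1. The batch $S$ of that round satisfies*
$$\mathbb ER(S)\lesssim rL\,\mathbb ER(w)+\varepsilon.$$
*The same holds for the lists of Algorithm 3.*

*Proof.* Put $\Theta=\max\{\varepsilon R(\emptyset),\,8\kappa rL\,R(w)\}$. Consider a moment when $R=R(S)>\Theta$. Define
$$\Sigma=\Lambda_S^{-1},\qquad \Omega=\frac1{|Q|}\sum_{q\in A}\frac{qq^\top}{s_q},\qquad G_i=h_ix_i^\top\Sigma\Omega\Sigma x_i.$$
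Then $R=\mathrm{tr}(\Omega\Sigma)$, and $V_i\ge G_i/(2\kappa)$. Cauchy–Schwarz gives
$$R^2\le\mathrm{tr}(\Omega\Lambda_w^{-1})\,\mathrm{tr}(\Omega\Sigma\Lambda_w\Sigma)\le R(w)\Big(R+\sum_iw_iG_i\Big).$$
Also $\sum_{i\in D\cup S}G_i\le R$, because $\sum_{i\in D\cup S}h_ix_ix_i^\top\preceq\Sigma^{-1}$. Therefore
$$\sum_{i\notin D\cup S}w_iV_i\ge\frac{8\kappa rL-2}{2\kappa}R\ge3rLR.$$

A worker who would refuse her current price has $V_i<2rLRc_i/B$, even with the halved budget of Algorithm 3. Such workers contribute at most $2rLR$ to the sum. Hence
$$\sum_{i\notin D\cup S,\ i\text{ would accept}}V_i\ge rLR.\tag{7}$$

Let $\mathcal H_t$ be the state at time $t$, and let $\mathcal H_t^{-i}$ be the state in the same run with worker $i$ deleted. The two coincide unless $i$ has been accepted, since rejections leave no record. Moreover, $\mathcal H_t^{-i}$ does not depend on $T_i$.

Put $\Phi(\mathcal H,i)=V_i\mathbf 1\{R>\Theta,\ i\text{ would accept}\}$ and $U(t)=\mathbb E[R\,\mathbf 1\{R>\Theta\}]$, evaluated at time $t$. For $t_1<t_2$ in the round,
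$$\begin{aligned}U(t_1)-U(t_2)&\ge\sum_i\int_{t_1}^{t_2}\mathbb E\,\Phi(\mathcal H_t^{-i},i)\,dt\\&\ge\int_{t_1}^{t_2}\mathbb E\sum_{i\notin D\cup S}\Phi(\mathcal H_t,i)\,dt\ \ge\ rL\int_{t_1}^{t_2}U(t)\,dt,\end{aligned}$$
where the last step is (7).

The round has length $1/r$, and $U$ starts at most $\sqrt\kappa$. It therefore ends at most $e^{-L}\sqrt\kappa$. Finally, $\mathbb ER(S)\le\mathbb E\Theta+e^{-L}\sqrt\kappa$. The argument applies unchanged to virtual arrival times. □

*Proof of Theorem 1.* Put $\Delta=\mathrm{OPT}+\varepsilon\le1$ and $b_j=\max(1,a_j/\Delta)$. Lemmas 2–4 give
$$b_j\le K\sqrt{b_{j-1}},\qquad 1\le K\lesssim rL^{23/4}.$$
Thus $b_r\le K^2(\sqrt\kappa/\Delta)^{2^{-r}}$, and Lemma 2 gives the error bound. For $r=\lceil\log_2L\rceil$, we have $\Delta^{-2^{-r}}\le e$ and $r^2\le C\sqrt L$. □

### E. Fairness with a Known Crowd

**Lemma 5.** *Fix a state and a set $S$. If $S'$ contains each member of $S$ independently with probability at least $p$, then $\mathbb ER(S')\le(1+\kappa)R(S)/p$.*

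*Proof.* By monotonicity, assume that every probability equals $p$. Put $W=\Lambda_S-\Lambda$, $W'=\Lambda_{S'}-\Lambda$ and $v=(\Lambda+pW)^{-1}q$.

The formula $q^\top N^{-1}q=\max_z(2\langle q,z\rangle-z^\top Nz)$ gives
$$s_q(S')^2\le(q-W'v)^\top\Lambda^{-1}(q-W'v)+v^\top W'v.$$
The vector $q-W'v$ has mean $\Lambda v$ and total variance at most $\kappa p\,v^\top Wv$. Since $\Lambda\succeq I$,
$$\mathbb Es_q(S')^2\le(1+\kappa)\,v^\top(\Lambda+pW)v\le(1+\kappa)s_q(S)^2/p.\qquad\square$$

*Proof of Theorem 2.* (a) Condition on the history of the base process and on the list $S_j$. This constrains each worker's pair (arrival round, coin) separately. For a worker outside $D$, it excludes only pairs with an earlier round.

Each listed worker is therefore bought independently with probability at least $r^{-2}$. By Lemma 5, the recursion in the proof of Theorem 1 holds with $K\lesssim r^3L^{23/4}$. This proves the error bound.

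Let $\alpha_{ij}=\Pr(i\in S_j\mid T_i\text{ lies in round }j)$. Given any arrival time in round $j$, the base process buys label $i$ with probability $\alpha_{ij}/r$. By construction, $\Pr(i\in F_j)=\alpha_{ij}/r$ as well. The simulations are independent of each other and of the real run. Hence, at every arrival time, worker $i$ is accepted with probability
$$1-\prod_{j=1}^r(1-\alpha_{ij}/r).$$

(b) Simulate Algorithm 1 with $r=1$ on virtual arrival times. This needs no labels. Accept exactly the selected workers, whenever they arrive, and then retrain. Acceptance is independent of both time and $\theta$, and Theorem 1 applies. □

## V. Limits of Retraining and Fairness

The following bounds allow unlimited computation. Throughout, $m$ is a sufficiently large integer and $\lambda=(\ln m)^{-1/2}$. Every instance has $\kappa=1$ and $M\le C$, because the maximum of polynomially many standard Gaussians has mean $O(\sqrt{\ln m})$.

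### A. The Number of Rounds

**Theorem 3.** *There is an instance with $\mathrm{OPT}\le Cm^{-2}\ln^2m$ on which every $r$-round policy, even an offline one, has*
$$\mathrm{err}\ge c\,r^{-4}(\ln m)^{-3}\,m^{-2(1-2^{-r})}.$$

*Proof.* Let $d=m^4$ and $Q=\{\lambda e_1,\dots,\lambda e_d\}$. For each coordinate $l$, there are $m^2$ unit-cost workers with feature $\lambda e_l$. Their mean label is $\mu_l=\tanh(\lambda\theta_l/2)$, and $\Pr(|\mu_l|\le z)\le Cz/\lambda$.

*The benchmark.* Put $\omega=10\ln m$. For each coordinate, buy labels until the sum of the first $k$ has absolute value at least $\sqrt{k\omega}$, or until the supply ends. Output the sign of the sum.

By Hoeffding's inequality, except with probability $2m^{-3}$, every partial sum is within $\sqrt{k\omega}$ of its mean. In that case the policy uses at most $1+4\omega/\mu_l^2$ labels, and can err only if $|\mu_l|\le2\sqrt\omega/m$. The expected loss is thus $O(\omega/(\lambda m^2))$. The expected number of labels is at most $\bar m=Cm\ln m$.

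Set $B=2d\bar m$, and stop if the budget runs out. By Chebyshev's inequality, this happens with probability at most $m^{-2}$. This proves the bound on OPT.

*Policies with $r$ rounds.* At least half of the coordinates receive at most $4\bar m$ labels in expectation. Fix such a coordinate, and read its labels from an i.i.d. stack. Let $P_z$ be the law of the run given $\theta_l=z$. An event using at most $N$ labels of this stack has probabilities under $P_z$ and $P_0$ that differ by at most $|z|\sqrt N$.

Put $\delta=1/(8r)$, $K=12/\delta^2$, $N_0=1$ and $N_j=K\bar m\sqrt{N_{j-1}}$. Let $E_j$ be the event that $j$ is the first round after which the label count exceeds $N_j$. This event uses at most $N_{j-1}$ labels. Integrating over $|z|\le\delta/\sqrt{N_{j-1}}$ gives
$$4\bar m\ge\frac{\delta}{3\sqrt{N_{j-1}}}\,(P_0(E_j)-\delta)\,N_j.$$
Hence $P_0(E_j)\le2\delta$. With $P_0$-probability at least $3/4$, at most $N_r$ labels are used.

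One of the two outputs occurs together with this event with $P_0$-probability at least $3/8$. Its $P_z$-probability is then at least $1/4$ for $|z|\le1/(8\sqrt{N_r})$. Integrating over $z$ of the opposite sign gives loss at least $c\lambda/N_r$. Finally, $N_r=(K\bar m)^{2(1-2^{-r})}$. □

Taking $\varepsilon=m^{-2}$ shows that a polylogarithmic ratio requires $(1-o(1))\log_2L$ rounds. This matches Theorem 1.

### B. Workers Who Know the Model

**Theorem 4.** *There is an instance with $\mathrm{OPT}\le Cm^{-4}$ on which every strongly delay-proof mechanism has*
$$\mathrm{err}\ge c\,m^{-2}(\ln m)^{-3}.$$
*This holds even if the mechanism knows the crowd and retrains after every label.*

*Proof.* Let $N=m^5$, $k=m^2$, $\gamma=m^{-10}$ and $B=\lceil C_0N\ln m/(k\gamma^2)\rceil$, for a large constant $C_0$. Write $\theta=(z,\xi)\in\mathbb R^N\times\mathbb R^N$. Target $l$ has logit $\lambda f_l/m$, where $f_l=mz_l+\xi_l$. There are two kinds of workers.

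- For each $l$, there are $m^7$ *helpers* of cost 0 with logit $\lambda z_l$.
- For each $k$-set $J\subseteq[N]$ and each $\beta\in\{\pm1\}^J$, there are $B$ *bundles* of cost 1 with logit $\gamma\sum_{l\in J}\beta_l\xi_l$.

*The benchmark.* The following statements hold together except with probability $O(m^{-4})$, by Gaussian, Hoeffding and Chernoff bounds. First, $\|\theta\|_\infty\le5\sqrt{\ln m}$. Second, the helper labels determine every $mz_l$ within $1/(2m)$. Decide each target whose estimate of $mz_l$ exceeds $6\sqrt{\ln m}$ in absolute value. This leaves $O(N\sqrt{\ln m}/m)$ targets.

In stage $j=0,\dots,\lfloor\log_2m\rfloor$, split the undecided coordinates into groups of $k$, padding the last group. For each group, buy $\lceil C4^j\ln m/\gamma^2\rceil$ bundles with independent random signs.

The average of $2y\beta_l/\gamma$ estimates $\xi_l$ with bias $O(\gamma^2k^3\|\xi\|_\infty^3)=o(1/m)$. Thus $f_l$ is determined within $2^{-j}$. Decide the target if its estimate exceeds $2^{-j}$ in absolute value.

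The survivors have $|f_l|\le2^{1-j}$, so there are $O(N2^{-j}/m)$ of them. Stage 0 costs $o(B)$. Stage $j\ge1$ costs $O((2^j/m)N\ln m/(k\gamma^2))$, so the total is at most $B$. At the end, a fraction $O(m^{-2})$ of the targets remains, each with loss $O(m^{-2})$. Hence $\mathrm{OPT}=O(m^{-4})$.

*Fair mechanisms cannot focus.* Let $A^*=\{l:|z_l|\le1/m\}$. Call a bundle *focused* if $|J\cap A^*|\ge6k/m$. A Chernoff bound shows that a fixed bundle is focused with probability at most $p=2^{-6m}$.

Put $t_0=\sqrt p/m^{12}$. There are $m^{12}$ helpers, so two or more arrive before $t_0$ with probability at most $p$.

Suppose that at most one does. Condition on $\xi$, the arrival times, the mechanism's coins and the labels of all workers arriving before $t_0$. These determine which bundles are accepted before $t_0$. At most one of these labels depends on $z$, and its prior probability is $1/2$. The conditional density of $z$ is therefore at most twice its prior density.

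Altogether, at most $2pB+pB$ focused bundles are accepted before $t_0$ in expectation. Being focused is determined by $\theta$, so the conditional form of (1) applies. The expected total number of accepted focused bundles is at most $3pB/t_0\le B/m$.

Let $n_l$ count the accepted bundles containing $l$. We obtain
$$\mathbb E\sum_{l\in A^*}n_l\le7kB/m.\tag{8}$$

*The error.* For $\delta\le1$, the event $\{l\in A^*,\ f_l\in[-2\delta,-\delta]\}$ has probability at least $c\delta/m$. On this event, adding $3\delta$ to $\xi_l$ changes the prior density by at most a constant factor. It reverses the sign of the target, and gives $\mathrm{KL}\le2\delta^2\gamma^2\,\mathbb E[n_l\mid\theta]$.

Apply (F5), average over $l$, and use (8):
$$\mathrm{err}\ge\frac{c\lambda\delta}{m}\Big(\frac{c\delta}{m}-\frac{C\delta^2\ln m}{m}\Big).$$
Taking $\delta$ to be a small multiple of $1/\ln m$ finishes the proof. □

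This instance has exponentially many workers. It rules out improvements of Theorem 2(b) that, like our upper bounds, are independent of $n$.

### C. An Unknown Crowd

**Theorem 5.** *Suppose that all features are known in advance, but each cost is revealed only on arrival. For every delay-proof mechanism there is an instance with*
$$\mathrm{OPT}\le Cm^{-1}\ln^2m\qquad\text{and}\qquad\mathrm{err}\ge c/\sqrt{\ln m}.$$

*Proof.* Let $N=m^5$, $B=2m$ and $Q=\{\lambda e_0\}$. For each $l\in[N]$, there are two types of workers.

- Type $l$ has $m$ workers with feature $\lambda e_l$ and cost 1.
- Type $l'$ has $m$ workers with feature $\lambda(e_0+e_l)$.

In instance 0, all primed types cost $3m$. Instance $l$ differs only in that type $l'$ costs 1.

In instance $l$, let $S$ consist of types $l$ and $l'$. The target is the difference of their features. Starting from $\hat\theta=0$, this gives $s_q(S)^2\le8/m$, while $s_q=\lambda$. Lemma 2 with $\varepsilon=1/m$ proves the bound on OPT.

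Now run the mechanism on instance 0. For some $l$, it accepts at most $B/N$ workers of type $l$ in expectation. Its run on instance $l$ is identical until a worker of type $l'$ arrives.

Put $t_0=m^{-3}$. Such a worker arrives before $t_0$ with probability at most $mt_0$. Independently, $mt_0$ workers of type $l$ arrive before $t_0$ in expectation. By (1), the expected number of type-$l$ workers ever accepted on instance $l$ is at most
$$\frac{B/N+(mt_0)^2}{t_0}=\frac3m.$$

Modify the mechanism so that it stops instead of buying a type-$l$ label. This changes its error by at most $3/m$. The modified mechanism depends on $(\theta_0,\theta_l)$ only through $\theta_0+\theta_l$. Given this sum, $\theta_0$ is Gaussian with variance $1/2$, and its mean lies in $[-1,1]$ with constant probability. The error is therefore at least $c\lambda-3/m$. □

In particular, Algorithm 1 is not delay-proof, although it reserves no stage for sampling. No mechanism with its information and its accuracy can be.

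## VI. Related Work

**Data Collecting by Crowdsensing.** The multi-round framework, the product form of the utility and the concern for early workers come from [1]. Prices proportional to marginal value are standard in budgeted procurement [5], [6]. Abernethy et al. [7] obtain learning guarantees for purchased data through regret bounds, rather than by comparison with the best adaptive policy.

**Competitive Active Learning.** Greedy splitting and related Bayesian methods compete with optimal policies within factors depending on the logarithm of the smallest prior mass [8], [9].

For logistic regression, Zhou, Price and Nguyen [10] use $d^2\,\mathrm{poly}(m^*)$ labels up to logarithmic factors, where $m^*$ is the optimal label complexity. Their model is worst-case, their loss is different, and their dependence on the logit scale is only polylogarithmic. Our Bayesian guarantee keeps the benchmark's budget and has no dependence on $d$. Mussmann [11] bounds the risk ratio of greedy selection in Bayesian linear regression, where the optimal design does not depend on the labels.

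Mason et al. [12] combine elimination with experimental design for high-confidence level-set estimation from real-valued observations. Our active set follows that pattern. Reducing predictive variance on a target set is classical [13]. Doubly logarithmic round complexities are familiar from minimax batched bandits [14]. The comparison with an arbitrary policy through perturbed models, in Lemma 3, is new to our knowledge.

**The Secretary Problem.** Abdi et al. [15] obtain the optimal ratio $1-1/e$ for monotone submodular selection under a large cardinality constraint. The deletion coupling in Lemma 4 appears in their analysis.

Buchbinder, Jain and Singh [16] study secretary algorithms that accept each position with equal probability. Arsenis and Kleinberg [17] study individual, time-independent fairness in prophet inequalities. Definition 3 is a one-sided, individual condition in this tradition. In those problems fairness costs a constant factor. For classification error, Theorems 4 and 5 show that it can change the exponent.

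## VII. Conclusion

For Bayesian logistic classification at a bounded logit scale, a utility built from uncertainty and weighted density controls the actual excess error. Doubly logarithmically many rounds of retraining bring an online collector within a polylogarithmic factor of every adaptive offline policy, up to the additive tolerance $\varepsilon$.

The price of fairness depends on what each side knows. Fairness preserves the optimal exponent when the collector knows the crowd and the workers know only the prior. It removes the worst-case benefit of retraining when workers know the model. It rules out every positive exponent when costs are revealed only on arrival.

Multiclass labels, misspecified priors and the best dependence on the logit scale remain open.

## References

[1] J. Li, J. Wu, and Y. Zhu, "Data utility maximization when leveraging crowdsensing in machine learning", in *IEEE/ACM IWQoS*, 2018.

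[2] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms", *Random Structures & Algorithms*, vol. 30, 2007.

[3] G. Hargé, "A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces", *Probability Theory and Related Fields*, vol. 130, 2004.

[4] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation", *Journal of Functional Analysis*, vol. 22, 1976.

[5] Y. Singer, "Budget feasible mechanisms", in *IEEE FOCS*, 2010.

[6] A. Badanidiyuru, R. Kleinberg, and Y. Singer, "Learning on a budget: Posted price mechanisms for online procurement", in *ACM EC*, 2012.

[7] J. Abernethy, Y. Chen, C.-J. Ho, and B. Waggoner, "Low-cost learning via active data procurement", in *ACM EC*, 2015.

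[8] S. Dasgupta, "Analysis of a greedy active learning strategy", in *NIPS*, 2004.

[9] D. Golovin, A. Krause, and D. Ray, "Near-optimal Bayesian active learning with noisy observations", in *NIPS*, 2010.

[10] Y. Zhou, E. Price, and T. Nguyen, "Near-polynomially competitive active logistic regression", in *AISTATS*, 2025, arXiv:2503.05981.

[11] S. Mussmann, "The approximation ratio for the risk of myopic Bayesian active learning for linear regression", arXiv:2607.06642, 2026.

[12] B. Mason, R. Camilleri, S. Mukherjee, K. Jamieson, R. Nowak, and L. Jain, "Nearly optimal algorithms for level set estimation", in *AISTATS*, 2022.

[13] D. J. C. MacKay, "Information-based objective functions for active data selection", *Neural Computation*, vol. 4, 1992.

[14] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems", *Annals of Statistics*, vol. 44, 2016.

[15] H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, and D. Mittal, "Optimal submodular secretary and beyond", arXiv:2611.17292, 2026.

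[16] N. Buchbinder, K. Jain, and M. Singh, "Secretary problems via linear programming", *Mathematics of Operations Research*, vol. 39, 2014.

[17] M. Arsenis and R. Kleinberg, "Individual fairness in prophet inequalities", in *ACM EC*, 2022.
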